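\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf A convex identity penalty that measures circuit depth,
and depth selection in generative adversarial learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Zhou and Lin proposed to learn the depth of a ReLU generator by penalizing the distance of its hidden layers from the identity. We determine what a penalty of this type measures. Let $R$ be the sum of these distances in the maximum row-sum norm. First, on the unit cube, every network with normalized outer layers can be rounded, with root mean square error $\eps$ per output, to a network with fan-in two, bounded weights and depth $O(R+\log(2/\eps))$. The constant does not depend on the input dimension, the width or the number of layers. Conversely, every network with fan-in two, bounded weights and depth $K$ has an exact representation with $R=O(K)$. A weighted convex penalty does the same for every fan-in. Second, for every Boolean function, the least value of $1+R$ is within absolute constant factors of one plus its circuit depth. In particular, normalized networks of polynomial size with $R=O(\log^i d)$ represent exactly the nonuniform class $\mathsf{NC}^i$. Third, for adversarial training with exact minimization, a population source and a large enough initial architecture, rounding returns a generator of minimal depth up to a constant factor and an additive logarithmic term, at four times the target error. A constant-factor depth guarantee also holds for the original entrywise penalty under explicit tuning conditions.
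\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative adversarial network (GAN) fits a map $g$ so that the push-forward $g_{\#}\nu$ of a source distribution $\nu$ on $[0,1]^d$ is close to a target $\mu$ on $\mbR^D$ \citep{goodfellow}. The map is usually a ReLU network,
\begin{equation}\label{eq:net}
x_1=\sigma(A_0z+c_0),\qquad x_{l+1}=\sigma(A_lx_l+c_l)\ \ (1\le l<L),\qquad g_\theta(z)=A_Lx_L+c_L,
\end{equation}
where $\sigma(x)=\max(x,0)$ and the $L$ hidden layers have width $W$. \citet{tan} propose to learn the input dimension and the architecture together with the weights. For the depth, they introduce the convex penalty
\begin{equation}\label{eq:P}
P(\theta)=\sum_{l=1}^{L-1}\big(\|A_l-I\|_1+\|c_l\|_1\big),
\end{equation}
with entrywise norms, and regard a layer as removed when its term vanishes. Their consistency theorem rests on assumptions about the set of optimal parameters, including that this set is bounded.

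The proposal invites a comparison with the lasso. A linear model with small $\ell_1$ norm is close to a sparse model, however many variables are available. Is a network with small identity penalty close to a shallow network, however many layers and neurons are available? There are two reasons to doubt it. The penalty can prefer to spread a computation over all the layers, as an example in Section~\ref{sec:theory} shows. Also, a weight matrix near the identity does not switch off the ReLU that follows it, so a network with tiny penalty can contain an arbitrarily long chain of active nonlinearities.

Three lines of earlier work bear on this question. The first removes layers by regularization, using group penalties \citep{wen} or penalties that make layers linear \citep{hebiri}. In the opposite direction, \citet{hardt} and \citet{bartlett} factor a given map into many layers close to the identity. Neither direction compares the value of a penalty with the least depth of all networks that compute the same function.

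The second line studies the cost that a parameter penalty induces on functions. For weight decay, this cost is related to a notion of rank at large depth \citep{jacot23} and gives quasi-Banach spaces at fixed depth \citep{ongie}. The work closest to ours is \citet{jacot25}, which relates a weighted $\ell_1$ norm of residual networks to circuit \emph{size} through nearly matching bounds. A similar relation between path length and gate count is known for quantum circuits \citep{nielsen}. We know of no corresponding characterization of \emph{depth}.

The third line compresses networks by sampling. \citet{barron} sample paths to obtain a sparse approximation, which keeps the number of layers of the original network.

We show that the answer is yes, once counting layers is replaced by rounding, and that the resulting bound has a matching converse. Let $R\le P$ be the version of \eqref{eq:P} that charges only the largest row of each layer. For networks with normalized outer layers, Theorem~\ref{t:round} produces an $\eps$-approximation in mean square with fan-in two, bounded weights and depth $O(R+\log(2/\eps))$. Proposition~\ref{p:embed} shows that depth $K$ in this class costs only $R=O(K)$. Both results extend to every fan-in. For Boolean functions, Theorem~\ref{t:bool} identifies the least penalty with circuit depth up to absolute constants. Theorems~\ref{t:gan} and~\ref{t:ggan} apply these results to GANs, the second with the penalty \eqref{eq:P} itself.

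Our key strategy is to follow a neuron through all the layers at once. Its value obeys the queueing recursion of \citet{lindley}, so it is a maximum of partial sums. We split these maxima recursively and obtain a system of equations that contracts in mean square. Fixed-point iteration then replaces the layers, as it replaces time steps in parallel samplers \citep{shih}. To keep the fan-in bounded we use multilevel sampling \citep{giles}. This step follows the multilevel Picard method, which has been used to construct ReLU networks for partial differential equations \citep{hutz} and to solve Bellman equations \citep{beck}. The new points are the reduction of \eqref{eq:net} to a contracting system and an implementation in which each iteration costs constant depth at every fan-in.

Section~\ref{sec:theory} states the main results and Section~\ref{sec:gan} applies them to GANs. Section~\ref{sec:imple} gives the rounding procedure, and Section~\ref{sec:conc} discusses what remains open. All proofs are in the supplementary sections that follow.

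\section{Theoretical results}
\label{sec:theory}

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Inputs always lie in $[0,1]^d$. For a matrix, $\|\cdot\|$ is the largest $\ell_1$ norm of a row, and $(A,b)$ is the matrix $A$ with the column $b$ appended. Put
\[
\Lambda(\theta)=\max\{1,\|(A_0,c_0)\|,\|(A_L,c_L)\|\},
\]
and call the network \emph{normalized} if $\Lambda(\theta)=1$. This is a convex constraint.

\begin{definition}[Identity penalties]
For $F\ge1$, let
\[
R(\theta)=\sum_{l=1}^{L-1}\|(A_l-I,c_l)\|,\qquad
R_F(\theta)=\sum_{l=1}^{L-1}\min_{a\ge0}\big\{a+F\|(A_l-(1+a)I,c_l)\|\big\}.
\]
\end{definition}

Both penalties are convex in $\theta$. The second charges $F$ times more for mixing neurons than for amplifying all of them. By the triangle inequality,
\begin{equation}\label{eq:compare}
R\le R_F\le FR\le FP .
\end{equation}

These penalties do not count layers. Suppose that a normalized network with $L\ge2$ generates the uniform law on $[0,2]$ from the uniform law on $[0,1]$. Let $p_l$ be the term of layer $l$ in any one of the three penalties. Then $2\le\sup|g_\theta|\le\prod_l(1+p_l)$. By the inequality of arithmetic and geometric means, the penalty is at least $(L-1)(2^{1/(L-1)}-1)$, with equality only when all the $p_l$ are equal and positive. Equal amplification at every layer attains this value. So every minimizer uses all $L-1$ penalized layers, although one would suffice. What the penalties control is the depth in the following class.

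\begin{definition}[Fan-in and depth]
For integers $F\ge2$ and $K\ge1$, $\mcN(F,K)$ is the set of ReLU networks with $K$ hidden layers of arbitrary widths and all parameters in $[-1,1]$, in which every neuron and every output has at most $F$ nonzero incoming weights.
\end{definition}

After the neurons with no path to an output are deleted, such a network has at most $2DF^K$ neurons and reads at most $DF^{K+1}$ inputs. We begin with the easier direction: small depth implies small penalty.

\begin{proposition}\label{p:embed}
Let $g_0$ be a ReLU network with $K\ge1$ hidden layers and $N$ neurons, whose parameters have $\ell_1$ norm at most $S$, where $S\ge1$. For every $W\ge d+N+2D$, it has exact representations $g_0=g_\theta$ of width $W$ as follows.
\begin{enumerate}
\item[(a)] If $g_0\in\mcN(F,K)$, there is a normalized one with $R_F(\theta)\le CK\log F$ and $L\le CK\log F$.
\item[(b)] There is a normalized one with $P(\theta)\le CDK\log(2S)$ and $L\le CK\log(2S)$.
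\item[(c)] For each $0<\rho\le1$, there is one with $P(\theta)\le2S\rho$ and $L=K+2$, whose two outer layers have total $\ell_1$ norm $d+2D\rho^{-(K+1)}$.
\end{enumerate}
In each case $L$ can be increased without changing the penalty.
\end{proposition}

Our main result is the converse.

\begin{theorem}[Rounding]\label{t:round}
Let $F\ge2$ be an integer and $0<\eps\le1$. For every network \eqref{eq:net} there are an integer
\begin{equation}\label{eq:K}
K\le C\,\frac{R_F(\theta)+\log(F\Lambda(\theta)/\eps)}{\log F}
\end{equation}
and a random network $\tilde g\in\mcN(F,K)$ such that
\[
\mbE\,|\tilde g_i(z)-g_{\theta,i}(z)|^2\le\eps^2\qquad\text{for all }z\in[0,1]^d\text{ and }1\le i\le D .
\]
The network $\tilde g$ has at most $\min\{2DF^K,(dDWLFK)^C\}$ neurons.
\end{theorem}

None of $d$, $D$, $W$ and $L$ appears in \eqref{eq:K}. The first size bound is also independent of $d$, $W$ and $L$. The second shows that rounding increases the size at most polynomially. By \eqref{eq:compare}, the theorem holds with $FP$ in place of $R_F$.

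To state the two directions together, fix a source $\nu$ and put $\|g\|_\nu^2=D^{-1}\sum_i\int g_i^2\,d\nu$. By Fubini's theorem, some realization of $\tilde g$ satisfies $\|\tilde g-g_\theta\|_\nu\le\eps$. For a map $g$, let $\mathrm{dep}_F(g,\eps)$ be the least $K$ such that a member of $\mcN(F,K)$ is within $\eps$ of $g$ in this norm. Let $\mathrm{pen}_F(g,\eps)$ be the infimum of $R_F$ over the normalized networks, of any width and depth, that are within $\eps$ of $g$.

\begin{corollary}\label{c:two}
For every $\nu$, every $g\in L^2(\nu;\mbR^D)$, every integer $F\ge2$ and $0<\eps\le1$,
\[
c\,\mathrm{dep}_F(g,2\eps)\log F-\log(F/\eps)\ \le\ \mathrm{pen}_F(g,\eps)\ \le\ C\,\mathrm{dep}_F(g,\eps)\log F .
\]
\end{corollary}

The dependence on $\eps$ in \eqref{eq:K} cannot be improved. The network $W^{-1}\sum_{j=1}^W\sigma(z-j/W)$ has $R_F=0$ and $\Lambda=2$, and it is within $1/W$ of $z^2/2$ on $[0,1]$. A member of $\mcN(F,K)$ with one input and one output has at most $(2F)^{K+1}$ linear pieces. A function with $N$ linear pieces is at distance at least $cN^{-2}$ from $z^2/2$ in $L^2[0,1]$. For $W\ge1/\eps$, accuracy $\eps$ therefore requires $(2F)^{K+1}\ge c\eps^{-1/2}$.

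The proof of Theorem~\ref{t:round} also covers residual networks.

\begin{corollary}\label{c:res}
Let $x_1=A_0z+c_0$, $x_{l+1}=x_l+U_l\sigma(V_lx_l+b_l)$ and $g_\theta(z)=A_Lx_L+c_L$. Then the error bound of Theorem~\ref{t:round} holds for a random $\tilde g\in\mcN(2,K)$ with
$K\le C\{\sum_l\|U_l\|\,\|(V_l,b_l)\|+\log(2\Lambda/\eps)\}$.
\end{corollary}

For Boolean functions the accuracy is fixed, and the real arithmetic can be removed as well. A Boolean circuit has AND and OR gates of fan-in two and NOT gates. Let $\mathrm{CD}(f)$ be the least depth of a circuit for $f:\{0,1\}^d\to\{0,1\}$. We say that a network \emph{represents} $f$ if it is normalized and $|g_\theta-f|\le1/3$ on $\{0,1\}^d$. Its weights may be arbitrary real numbers.

\begin{theorem}[Circuit depth]\label{t:bool}
For every Boolean function $f$,
\[
c\,\{1+\mathrm{CD}(f)\}\ \le\ 1+\inf_{\theta\text{ represents }f}R(\theta)\ \le\ C\,\{1+\mathrm{CD}(f)\}.
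\]
More precisely:
\begin{enumerate}
\item[(a)] If $\theta$ represents $f$, then $f$ has a Boolean circuit of depth at most $C\{1+R(\theta)\}$ and size at most $\{dWL(2+R(\theta))\}^C$.
\item[(b)] If $f$ has a Boolean circuit of depth $K\ge1$ and size at most $S$, where $S>d$, then $f$ is represented by a network with $R\le CK$ and by a network with $P\le CK\log S$. Both have $W,L\le S^C$.
\end{enumerate}
\end{theorem}

Recall that nonuniform $\mathsf{NC}^i$, for $i\ge1$, consists of the families of functions with circuits of polynomial size and depth $O(\log^id)$, and that $\mathsf{NC}=\bigcup_i\mathsf{NC}^i$ \citep{vollmer}. By Theorem~\ref{t:bool}, networks of polynomial size with $R=O(\log^id)$ represent exactly $\mathsf{NC}^i$. Those for which the entrywise penalty $P$ is polylogarithmic represent exactly $\mathsf{NC}$.

\section{Depth selection in GANs}
\label{sec:gan}

Let the discriminator class $\mcH$ be any set of $1$-Lipschitz functions on $\mbR^D$. For distributions with finite first moments, put $d_\mcH(\mu,\mu')=\sup_{h\in\mcH}|\int h\,d\mu-\int h\,d\mu'|$. Write $\mu_n$ for the empirical distribution of a sample from $\mu$, and $\Delta_n=d_\mcH(\mu_n,\mu)$ for the statistical error. We work with the population source $\nu$ and with exact minimizers.

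Fix an integer $F\ge2$ and a tolerance $0<\tau\le1$. Let $K^*(\tau)$ be the least $K$ such that some $g_0\in\mcN(F,K)$ has $d_\mcH(g_{0\#}\nu,\mu)\le\tau$. Among normalized networks of width $W$ and depth $L$, consider
\begin{equation}\label{eq:est}
\hat\theta\in\arg\min\big\{R_F(\theta):\ d_\mcH(g_{\theta\#}\nu,\mu_n)\le2\tau\big\}.
\end{equation}

\begin{theorem}\label{t:gan}
Suppose that $K^*(\tau)<\infty$, and that $W$ and $L$ are large enough for Proposition~\ref{p:embed}(a) to apply to some $g_0$ attaining it. On the event $\Delta_n\le\tau$, problem \eqref{eq:est} is feasible, and every solution can be rounded to some $\tilde g\in\mcN(F,\hat K)$ with
\[
d_\mcH(\tilde g_\#\nu,\mu)\le4\tau,\qquad
K^*(4\tau)\le\hat K\le C\Big\{K^*(\tau)+\frac{\log(D/\tau)}{\log F}\Big\}.
\]
\end{theorem}

The bounds do not deteriorate when the initial architecture is enlarged, and no identifiability assumption is needed. When $F\ge D/\tau$, the additive term is absorbed and $\hat K\le CK^*(\tau)$.

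We next consider the architecture penalty of \citet{tan}, without their input matrix and its group penalty. Over all networks of width $W$ and depth $L$, with $\lambda_2,\lambda_3>0$, let
\begin{equation}\label{eq:ggan}
\hat\theta\in\arg\min\big\{d_\mcH(g_{\theta\#}\nu,\mu_n)+\lambda_2P(\theta)+\lambda_3\|\theta\|_1\big\}.
\end{equation}

\begin{theorem}\label{t:ggan}
Let $g_0$ be any ReLU network with $K\ge1$ hidden layers, $N$ neurons and parameters of $\ell_1$ norm at most $S$, where $S\ge d+2D$. Let $W\ge d+N+2D$ and $L\ge K+2$. Put $\rho=(\lambda_3/\lambda_2)^{1/(K+2)}$ and suppose that
\[
\rho\le(10S)^{-2},\qquad d_\mcH(g_{0\#}\nu,\mu)\le\lambda_2\rho,\qquad \Delta_n\le\lambda_2\rho .
\]
Then every solution of \eqref{eq:ggan} has $P(\hat\theta)\le\sqrt\rho$. It can be rounded to a ReLU network $\tilde g$ with at most $CK$ hidden layers and $(WL/\rho)^C$ neurons such that
$d_\mcH(\tilde g_\#\nu,\mu)\le\lambda_2+\lambda_3/\lambda_2$.
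\end{theorem}

Here $g_0$ may be fully connected, so depth has its usual meaning. If $1/\rho$ is polynomial in $S$, then $\tilde g$ has size polynomial in $W$, $L$ and $S$. The theorem also clarifies the regime $\lambda_3=o(\lambda_2)$ used by \citet{tan}. Under the stated conditions, with the outer layers free to grow, \emph{all} penalized layers of $\hat\theta$ approach the identity, whatever the depth of $g_0$. A fixed threshold would delete them all, whereas rounding preserves the computation that they perform.

\section{Implementation}
\label{sec:imple}

We now describe the rounding procedure. Let $M$ be the least number $M\ge F$ of the form $q^4$, where $q\ge8$ is a power of two. Then $M\le2048F\le F^{12}$ and $R_M\le2048R_F$.

The \emph{mass} of a linear form is the $\ell_1$ norm of its coefficients. A \emph{contracting system} is a finite ordered set of nodes with values $y_v$. Its source nodes have the values $z_1,\dots,z_d$ and $1$. Every other node, called internal, satisfies
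\begin{equation}\label{eq:system}
y_v=\max_{1\le b\le M}\ell_{v,b}(y),
\end{equation}
where each $\ell_{v,b}$ is a linear form in earlier nodes of mass at most $2/M$. By induction, $|y_v|\le1$. A maximum of $M$ terms can increase a root mean square error by a factor $\sqrt M$, and the mass $2/M$ more than compensates for this.

The first step converts the network into such a system.

\begin{lemma}\label{l:system}
For every network \eqref{eq:net} there are a contracting system, output nodes $o_1,\dots,o_D$ and a power $G$ of $M$ such that
\[
g_{\theta,i}(z)=G\,y_{o_i},\qquad M\le G\le M^4\Lambda(\theta)^2e^{R_M(\theta)}.
\]
Each form involves at most $CdWL$ nodes. For $r\ge1$, at most $CrDWL^2$ internal nodes can be reached from the outputs in at most $r$ steps of dependence.
\end{lemma}

The second step handles the maxima. A binary tree of comparisons would take $\log_2M$ layers, which is too many when $F$ is large. We use instead a map of constant depth with small \emph{relative} error. For $t\in\mbR^M$, put
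\begin{align*}
s&=\sum_{b=1}^M\sigma(t_b)+\sum_{b=1}^M\sigma\Big(-t_b-\sum_{b'=1}^M\sigma(t_{b'}-t_b)\Big),\qquad h=\frac{2s}{M^2},\\
\Phi(t)&=-s+\sum_{k=0}^{M^2-1}\min\Big\{h,\ \sum_{b=1}^M\sigma(t_b+s-kh)\Big\}.
\end{align*}
Sums of pairwise comparisons like those in $s$ were used to approximate the maximum by \citet{safran}.

\begin{lemma}\label{l:max}
For all $t\in\mbR^M$, $\ |\Phi(t)-\max_bt_b|\le(2/M)\,|\max_bt_b|$.
\end{lemma}

The third step solves \eqref{eq:system} by sampled iteration. For a form $\ell(y)=\sum_uw_uy_u$ of mass at most $2/M$, let $\ell^{[k]}$ be the average of $M^k$ independent random forms. Each of them equals $(2/M)\operatorname{sign}(w_u)y_u$ with probability $M|w_u|/2$, and is zero with the remaining probability.

\medskip
\noindent\textbf{Algorithm 1 (Rounding).}
\begin{enumerate}
\item Set $Y_v^{(0)}=0$ for every node, and $r^*=\lceil\log_q(G/\eps)\rceil$.
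\item For $r=1,\dots,r^*$, set $Y_v^{(r)}=y_v$ at the sources. At an internal node $v$, use fresh independent samples to compute
\begin{align}
\hat\ell_{v,b}&=\sum_{j=1}^{r-1}\ell_{v,b}^{[r-j]}\big(Y^{(j)}-Y^{(j-1)}\big),\qquad 1\le b\le M,\label{eq:mlmc}\\
Y_v^{(r)}&=Y_v^{(r-1)}+\Phi\big(\hat\ell_{v,1}-Y_v^{(r-1)},\dots,\hat\ell_{v,M}-Y_v^{(r-1)}\big).\label{eq:update}
\end{align}
\item Return $\tilde g_i=G\,Y_{o_i}^{(r^*)}$, keeping only the quantities on which the outputs depend.
\end{enumerate}

The samples do not depend on $z$. They are drawn once and fix the wiring of $\tilde g$. An early increment in \eqref{eq:mlmc} is large and needs many samples, but it is also available early, which leaves enough layers to add them up. This is why each iteration costs only constant depth.

\section{Conclusion}
\label{sec:conc}

For normalized networks, the row-wise distance from the identity is a convex measure of depth at bounded fan-in. It is accurate up to constant factors and a logarithmic term in the accuracy, and for Boolean functions it recovers circuit depth. The depth is obtained by rounding the trained network, and need not be visible in the number of layers that differ from the identity.

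The results have several limits. The constants are large, and we report no experiments. The rounded network can be wider than the original and need not be a subnetwork of it. The penalty is convex but the training problem is not, and we do not analyze its optimization. Finally, for the entrywise penalty at fan-in two, Theorem~\ref{t:bool} leaves a factor $\log S$ between the two bounds. We do not know whether this factor is necessary.

\appendix
\section*{Supplementary material}

\section{Proof of Theorem~\ref{t:round} and Corollary~\ref{c:res}}
\label{app:round}

\begin{proof}[Proof of Lemma~\ref{l:system}]
A \emph{prefix maximum} is an expression
\begin{equation}\label{eq:prefix}
\max_{k\in T}\sum_{j=1}^kw_jy_{u_j},\qquad\emptyset\ne T\subseteq\{0,\dots,J\},
\end{equation}
in which nodes may repeat. Its mass is $\sum_{j\le J}|w_j|$. We first write the network with prefix maxima of mass at most $1/M$ and then split them.

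\emph{Rescaling.} Let $a_l$ attain the minimum in the definition of $R_M$. Put $E_l=A_l-(1+a_l)I$ and $p_l=\|(E_l,c_l)\|$, and define
\[
\gamma_1=M^2\Lambda,\qquad\gamma_{l+1}=(1+a_l+Mp_l)\gamma_l,\qquad\alpha_l=\frac{1+a_l}{1+a_l+Mp_l}\in(0,1].
\]
Take as nodes the coordinates of $\xi=x_1/(M\Lambda)$ and of $y_l=x_l/\gamma_l$ for $1\le l\le L$. Each $\xi_i$ is the maximum of zero and a form of mass at most $1/M$ in the sources, and $y_{1,i}=\xi_i/M$. Both are prefix maxima of mass at most $1/M$. By the positive homogeneity of $\sigma$,
\[
y_{l+1,i}=\max\{0,\ \eta_{l,i}+\alpha_ly_{l,i}\},\qquad
\eta_{l,i}=\frac{(E_ly_l+c_l/\gamma_l)_i}{1+a_l+Mp_l}.
\]
Since $\gamma_l\ge1$, the form $\eta_{l,i}$ has mass at most $(1-\alpha_l)/M$. Take the prefix maximum for $y_{l,i}$, multiply its coefficients by $\alpha_l$, place the terms of $\eta_{l,i}$ in front, and admit the empty prefix. The result is a prefix maximum for $y_{l+1,i}$ of mass at most $(1-\alpha_l)/M+\alpha_l/M=1/M$.

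Let $G$ be the least power of $M$ with $G\ge M\Lambda\gamma_L$. Since $\gamma_L\le M^2\Lambda e^{R_M}$, it satisfies the stated bound. Each $y_{o_i}=g_{\theta,i}/G$ is a form of mass at most $1/M$ in $y_L$ and the constant node. So far there are $W+WL+D$ internal nodes, each with $|T|\le L+1$.

\emph{Splitting.} Consider \eqref{eq:prefix} with mass at most $1/M$. Partition $[0,1/M]$ into $M$ intervals of length $M^{-2}$, and group the indices $k\in T$ by the interval that contains $\sum_{j\le k}|w_j|$. For a nonempty group $T_b$ with least element $k_b$, introduce the node
\[
y_b'=\max_{k\in T_b}\ \sum_{k_b<j\le k}Mw_jy_{u_j}.
\]
It uses only the terms with $k_b<j\le\max T_b$, so it is a prefix maximum of mass at most $M\cdot M^{-2}=1/M$. The expression \eqref{eq:prefix} equals
\[
\max_b\Big\{\sum_{j\le k_b}w_jy_{u_j}+\frac1My_b'\Big\}.
\]
This has the form \eqref{eq:system}, after repeating a form if there are fewer than $M$ groups. Place the new nodes just before their parent and split them in the same way. Each generation multiplies the surviving coefficients by $M$ while the mass stays at most $1/M$. Hence the process ends after finitely many generations, with nodes equal to zero.

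Each form involves only sources, original nodes and one new node. In each generation, the descendants of an original node correspond to disjoint subsets of its set $T$, so there are at most $L+1$ of them. A new node is used only by its parent, so generations beyond $r$ cannot be reached in $r$ steps. The two counting statements follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:max}]
Let $t^*=\max_bt_b$. The first sum in $s$ lies between $\sigma(t^*)$ and $M\sigma(t^*)$. For every $b$ we have $t_b+\sum_{b'}\sigma(t_{b'}-t_b)\ge t^*$, with equality if $t_b=t^*$. So the second sum lies between $\sigma(-t^*)$ and $M\sigma(-t^*)$. Thus $|t^*|\le s\le M|t^*|$. In particular $0\le t^*+s\le M^2h$, which gives
\[
t^*=-s+\sum_{k=0}^{M^2-1}\min\{h,\sigma(t^*+s-kh)\}.
\]
Compare this sum with the one in $\Phi$. The $k$th terms are both zero if $t^*+s\le kh$, and both $h$ if $t^*+s\ge(k+1)h$. At most one index remains, and both of its terms lie in $[0,h]$. Hence $|\Phi(t)-t^*|\le h\le2|t^*|/M$.
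\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:round}]
\emph{Error.} Fix $z$ and write $\|X\|_2=(\mbE X^2)^{1/2}$ for the norm over the random samples. We prove by induction that
\begin{equation}\label{eq:ind}
\|Y_v^{(r)}-y_v\|_2\le q^{-r}\qquad\text{for every node }v .
\end{equation}
This holds for $r=0$ because $|y_v|\le1$, and it holds at the sources for all $r$.

Let $\ell$ have mass at most $2/M$, and let $\zeta$ be a random vector independent of $\ell^{[k]}$ with $\max_u\|\zeta_u\|_2\le\beta$. Minkowski's inequality and the formula for the conditional variance of an average give
\[
\|\ell(\zeta)\|_2\le\frac{2\beta}M,\qquad
\|\ell^{[k]}(\zeta)-\ell(\zeta)\|_2\le\frac{2\beta}M\,M^{-k/2}=\frac{2\beta}M\,q^{-2k}.
\]
Assume \eqref{eq:ind} for the stages before $r$. Since $Y^{(0)}=0$, the increments in \eqref{eq:mlmc} telescope, and
\[
\hat\ell_{v,b}-\ell_{v,b}(y)=\ell_{v,b}(Y^{(r-1)}-y)
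+\sum_{j=1}^{r-1}\big(\ell_{v,b}^{[r-j]}-\ell_{v,b}\big)\big(Y^{(j)}-Y^{(j-1)}\big).
\]
The $j$th increment is independent of the samples of stage $r$, and its coordinates have norm at most $2q^{-(j-1)}$. Therefore
\[
\|\hat\ell_{v,b}-\ell_{v,b}(y)\|_2\le\frac2M\,q^{-(r-1)}\Big(1+2\sum_{k\ge1}q^{-k}\Big)\le\frac4M\,q^{-(r-1)}.
\]
Put $\hat y=\max_b\hat\ell_{v,b}$. Since $|\hat y-y_v|^2\le\sum_b|\hat\ell_{v,b}-\ell_{v,b}(y)|^2$ and $\sqrt M=q^2$, we obtain $\|\hat y-y_v\|_2\le4q^{-(r+1)}$. Lemma~\ref{l:max} and \eqref{eq:update} give $|Y_v^{(r)}-\hat y|\le(2/M)|\hat y-Y_v^{(r-1)}|$. Hence
\[
\|Y_v^{(r)}-y_v\|_2\le\Big(1+\frac2M\Big)4q^{-(r+1)}+\frac2M\,q^{-(r-1)}\le q^{-r},
\]
because $q\ge8$. This proves \eqref{eq:ind}. Each output has error at most $Gq^{-r^*}\le\eps$.

\emph{Depth.} A \emph{real circuit} is an acyclic graph with inputs $z_1,\dots,z_d,1$. Each gate computes either $\sigma$ of one predecessor or a linear combination of its predecessors with coefficients in $[-1,1]$. We first allow fan-in $M$. Since $\min\{h,x\}=h-\sigma(h-x)$ and $s-kh=(1-2k/M^2)s$, the map $\Phi$ has a real circuit with constant depth and $O(M^3)$ gates.

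Suppose that each stage $j<r$ is available at depth $C_0j$, where $C_0\ge3$. Consider the $j$th term of \eqref{eq:mlmc}, and put $k=r-j$. The subtraction takes one level. The sampled form has at most $M^k$ terms and takes at most $k$ levels. If the terms of \eqref{eq:mlmc} are added in increasing order of $j$, this term passes through at most $k$ further additions. So $\hat\ell_{v,b}$ is available at depth
\[
\max_{k\ge1}\{C_0(r-k)+3k\}\le C_0(r-1)+3 .
\]
The update \eqref{eq:update} adds an absolute constant. For a large enough absolute $C_0$, stage $r$ is thus available at depth $C_0r$. Multiplication by $M$ is done by adding $M$ copies, so multiplication by $G$ takes $2\log_MG$ levels. The total depth is at most $C\log(G/\eps)/\log M$. By Lemma~\ref{l:system} and the choice of $M$, this satisfies \eqref{eq:K}.

\emph{Size and layered form.} Only nodes within $r^*$ steps of an output are used. After equal terms are collected, each sampled form involves at most $CdWL$ nodes and has mass at most $2/M$. By Lemma~\ref{l:system}, the number of gates is polynomial in $d,D,W,L,M,r^*$.

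Since $M\le F^{12}$, each gate can be replaced by a tree with fan-in $F$ and depth at most $12$. To obtain a ReLU network, carry each value $x$ as the pair $(\sigma(x),\sigma(-x))$. For a gate $\sum_jw_jx_j$, one layer computes the nonnegative sums $u_\pm=\sum_j|w_j|\sigma(\pm\operatorname{sign}(w_j)x_j)$. A second layer computes $\sigma(u_+-u_-)$ and $\sigma(u_--u_+)$. A ReLU gate replaces the second member of the pair by zero. The constant $1$ is supplied by a bias, and values needed later are copied from layer to layer. This multiplies the depth by a constant and the size by at most a polynomial in $F$ and $K$. The bound $2DF^K$ follows on deleting unused neurons.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:res}]
Take $M=4096$. Delete the blocks with $(V_l,b_l)=0$, rescale the others so that $\|(V_l,b_l)\|=1$, and put $p_l=\|U_l\|$. Let $\gamma_1=M\Lambda$ and $\gamma_{l+1}=(1+M^2p_l)\gamma_l$. Take as nodes the coordinates of $x_l/\gamma_l$ and of $\sigma(V_lx_l+b_l)/(M\gamma_l)$. A node of the second kind is the maximum of zero and a form of mass at most $1/M$. On summing the residual blocks, a node of the first kind becomes a form in the sources and earlier nodes of the second kind, of mass at most
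\[
\Big(\Lambda+\sum_{j<l}Mp_j\gamma_j\Big)\Big/\gamma_l=1/M .
\]
Add output nodes as in Lemma~\ref{l:system}. This gives a contracting system with $\log G\le C\{\sum_lp_l+\log(2\Lambda)\}$, to which the error and depth arguments above apply.
\end{proof}

\section{Proof of Proposition~\ref{p:embed} and Corollary~\ref{c:two}}

Let $h_0=z$, let $h_1,\dots,h_K$ be the hidden layers of $g_0$, and put $h_{K+1}=(\sigma(g_0),\sigma(-g_0))$. Write $h_k=\sigma(B_kh_{k-1}+b_k)$ for $1\le k\le K+1$. These parameters have total $\ell_1$ norm at most $2S$.

Reserve a separate block of neurons for each $h_k$, and start from $x_1=(z,0,\dots,0)$. For $1\le k\le K+1$, let $A_k-I$ consist of the single block $\rho B_k$, from block $k-1$ to block $k$. Let $c_k$ equal $\rho^kb_k$ on block $k$ and zero elsewhere. Nonnegative values pass through $\sigma$ unchanged, so
\[
x_{k+1}=(h_0,\rho h_1,\dots,\rho^kh_k,0,\dots,0).
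\]
These $K+1$ layers contribute at most $2S\rho$ to $P$.

For (c), let the output be $\rho^{-(K+1)}$ times the difference of the two halves of block $K+1$.

For (b), take $\rho=2^{-j}$ with $j=\lceil\log_2(2S)\rceil$. Append $j(K+1)+1$ layers that double block $K+1$, each contributing $2D$ to $P$. Let the output be half the difference of the two halves. This network is normalized.

For (a), take $\rho=2^{-j}$ with $j=\lceil\log_2(F(F+1))\rceil$. Each of the first $K+1$ layers contributes at most $F\rho(F+1)\le1$ to $R_F$. Append $j(K+1)+1$ layers equal to $2I$, each contributing at most $1$, and use the output layer of (b).

Identity layers can be appended at no cost. This proves the proposition. The upper bound of Corollary~\ref{c:two} is part (a). Its lower bound follows from Theorem~\ref{t:round} and the triangle inequality. \qed

\section{Proof of Theorem~\ref{t:bool}}

Evaluating each real gate to full precision before starting the next would lose an unbounded factor in depth. We avoid this by using signed digits and producing the most significant ones first, as in on-line arithmetic \citep{avizienis,trivedi}.

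\begin{lemma}\label{l:online}
Consider a circuit with $N$ gates and depth $K\ge1$, whose inputs and constants lie in $\{0,1\}$ and whose gates are $x+x'$, $x-x'$, $x/2$ and $\sigma(x)$. There is a Boolean circuit of depth $O(K)$ and size $O(NK)$ that returns the sign of its output $y$ whenever $|y|\ge1/12$.
\end{lemma}

\begin{proof}
Write $[x]=\lfloor x+1/2\rfloor$. To each gate with value $y$ we attach integers $Q_j$, $j\in\mathbb Z$, with $|2^jy-Q_j|\le1$. At an input or a constant, put $Q_j=[2^jy]$. With primes denoting predecessors, put
\[
Q_j=\big[(Q_{j+2}'\pm Q_{j+2}'')/4\big],\qquad Q_j=Q_{j-1}',\qquad Q_j=\sigma(Q_j')
\]
for a sum or difference, a halving and a ReLU, respectively. Each rule preserves the error bound. By induction, a gate at depth $k$ has $Q_j=0$ for $j\le-2k-2$.

The digit $\delta_j=Q_j-2Q_{j-1}$ lies in $\{-3,\dots,3\}$. Let $\bar Q_j$ be $Q_j$ truncated to $[-3,3]$. Call the triple $(\delta_j,\ Q_j\bmod4,\ \bar Q_j)$ the state of the gate at position $j$. It takes a bounded number of values. It is determined by $\delta_j$ and the state at position $j-1$, because $Q_{j-1}\ge3$ implies $Q_j\ge3$, and $Q_{j-1}\le-3$ implies $Q_j\le-3$.

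The digit $\delta_j$ is in turn determined by states of the predecessors at positions $j-1,\dots,j+2$. For a sum or difference, let $e\in\{0,1,2,3\}$ be the residue of $Q_{j+1}'\pm Q_{j+1}''$ modulo $4$. Then
\[
\delta_j=\big[(2e+\delta_{j+2}'\pm\delta_{j+2}'')/4\big]-2[e/4].
\]
For a halving, $\delta_j=\delta_{j-1}'$. For a ReLU, $\delta_j=\sigma(2\bar Q_{j-1}'+\delta_j')-2\sigma(\bar Q_{j-1}')$. At an input, every state is a function of one bit.

Thus each state is computed from a bounded number of other states by a Boolean circuit of bounded size. Give the state at depth $k$ and position $j$ the rank $3k+j$. It depends only on states of smaller rank, and states of rank below $-1$ are constant. Hence the state of the output at position $4$ is computed in depth $O(K)$, using $O(K)$ positions per gate. If $|y|\ge1/12$, then $|16y|>1$, so $\bar Q_4$ has the sign of $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bool}]
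(a) Let $v=|A_L||A_{L-1}|\cdots|A_0|$, with absolute values taken entrywise. Then
\[
|g_\theta(z)-g_\theta(z')|\le\sum_jv_j|z_j-z_j'|,\qquad\sum_jv_j\le\prod_{l=0}^L\|A_l\|\le e^{R(\theta)}.
\]
If $f$ depends on $z_j$, then $v_j\ge1/3$. So $f$ depends on $d'\le\min\{d,3e^{R(\theta)}\}$ variables. Set the others to zero.

Run Algorithm 1 with $F=2$ and $\eps=1/24$, so that $M=2^{12}$ and $r^*\le C\{1+R(\theta)\}$. The coefficients in $\Phi$ are multiples of $M^{-2}$, and those of $\ell^{[k]}$ are multiples of $M^{-k-1}$. Multiplication by a $b$-bit dyadic number in $[-1,1]$ takes $O(b)$ halvings, additions and subtractions. With the gates of Lemma~\ref{l:online}, the map $\Phi$ therefore has constant depth and $\ell^{[k]}$ has depth $O(k)$. The depth induction in Section~\ref{app:round} goes through with a larger $C_0$. So $\tilde g-1/2$ has a circuit of this kind with depth $O(1+R(\theta))$ and size polynomial in $d,W,L,2+R(\theta)$.

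At each Boolean input, Markov's inequality gives $|\tilde g-g_\theta|\le1/12$ with probability at least $3/4$. In that case $|\tilde g-1/2|\ge1/12$, and the sign of $\tilde g-1/2$ determines $f$. Lemma~\ref{l:online} gives a random Boolean circuit that is correct at each input with probability at least $3/4$.

We remove the randomness by the argument of \citet{adleman}. By Hoeffding's inequality, the majority of $8d'+1$ independent copies errs at a given input with probability less than $e^{-d'}$. Some choice of copies is therefore correct at all $2^{d'}$ inputs. Majority has circuits of polynomial size and logarithmic depth \citep{vollmer}. It adds depth $O(\log(2+d'))=O(1+R(\theta))$.

(b) On $\{0,1\}$ we have $x\wedge x'=\sigma(x+x'-1)$, $x\vee x'=1-\sigma(1-x-x')$ and $\neg x=1-x$. The conversion at the end of the proof of Theorem~\ref{t:round} turns the circuit into a member of $\mcN(2,K')$ with $K'\le CK$ and at most $S^C$ neurons. Apply Proposition~\ref{p:embed}(a) with \eqref{eq:compare} for the bound on $R$, and Proposition~\ref{p:embed}(b) for the bound on $P$.

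The two-sided inequality follows from (a) and (b). If $\mathrm{CD}(f)=0$, then $f$ is a variable or a constant and is represented with $R=0$.
\end{proof}

\section{Proof of Theorems~\ref{t:gan} and~\ref{t:ggan}}

Since the discriminators are $1$-Lipschitz,
\begin{equation}\label{eq:couple}
d_\mcH(g_\#\nu,g'_\#\nu)\le\sqrt D\,\|g-g'\|_\nu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:gan}]
We have $d_\mcH(g_{0\#}\nu,\mu_n)\le2\tau$, so the representation of $g_0$ in Proposition~\ref{p:embed}(a) is feasible. Hence $R_F(\hat\theta)\le CK^*(\tau)\log F$. The constraint gives $d_\mcH(g_{\hat\theta\#}\nu,\mu)\le3\tau$. Apply Theorem~\ref{t:round} with $\eps=\tau/\sqrt D$, and take a realization with $\|\tilde g-g_{\hat\theta}\|_\nu\le\eps$. The upper bound on $\hat K$ is \eqref{eq:K}. The error bound follows from \eqref{eq:couple}, and it implies $\hat K\ge K^*(4\tau)$.
\end{proof}

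\begin{proof}[Proof of Theorem~\ref{t:ggan}]
Put $\kappa=\lambda_3/\lambda_2=\rho^{K+2}\le1/2$, and let $O(\theta)$ be the total $\ell_1$ norm of the two outer layers. The triangle inequality gives
\[
\big|\,\|\theta\|_1-W(L-1)-O(\theta)\big|\le P(\theta).
\]
The representation of $g_0$ in Proposition~\ref{p:embed}(c) has $P\le2S\rho$ and $O\le S\rho^{-(K+1)}=S\rho/\kappa$. Compare its objective with that of $\hat\theta$, and cancel the term $\lambda_3W(L-1)$. Since $S\ge3$ and $10S\sqrt\rho\le1$,
\[
d_\mcH(g_{\hat\theta\#}\nu,\mu_n)+\frac{\lambda_2}2P(\hat\theta)+\lambda_3O(\hat\theta)
\le2\lambda_2\rho+3\lambda_2S\rho+\lambda_2S\rho\le5\lambda_2S\rho\le\frac{\lambda_2\sqrt\rho}2 .
\]
It follows that $P(\hat\theta)\le\sqrt\rho$, $\Lambda(\hat\theta)\le1/\kappa$ and $d_\mcH(g_{\hat\theta\#}\nu,\mu)\le\lambda_2$.

Take $F=\lfloor\rho^{-1/2}\rfloor\ge30$ and $\eps=\kappa/\sqrt D\ge\kappa^2$. Then $R_F(\hat\theta)\le1$ by \eqref{eq:compare}, and
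\[
\log(F\Lambda(\hat\theta)/\eps)\le4\log(1/\kappa),\qquad\log F\ge\frac{\log(1/\kappa)}{4(K+2)}.
\]
Theorem~\ref{t:round} therefore gives at most $CK$ hidden layers. Since $d,D\le W$ and $K\le L$, its size bound is at most $(WL/\rho)^C$. By \eqref{eq:couple}, a suitable realization adds at most $\kappa$ to the error.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adleman(1978)]{adleman}
Adleman, L. (1978). Two theorems on random polynomial time. In \emph{Symposium on Foundations of Computer Science}, 75--83.

\bibitem[Avizienis(1961)]{avizienis}
Avizienis, A. (1961). Signed-digit number representations for fast parallel arithmetic. \emph{IRE Transactions on Electronic Computers}, 10, 389--400.

\bibitem[Barron and Klusowski(2018)]{barron}
Barron, A. R. and Klusowski, J. M. (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

\bibitem[Bartlett et al.(2018)]{bartlett}
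Bartlett, P. L., Evans, S. N. and Long, P. M. (2018). Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.

\bibitem[Beck et al.(2023)]{beck}
Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint.

\bibitem[Giles(2008)]{giles}
Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 607--617.

\bibitem[Goodfellow et al.(2014)]{goodfellow}
Goodfellow, I., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A. and Bengio, Y. (2014). Generative adversarial nets. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Hardt and Ma(2017)]{hardt}
Hardt, M. and Ma, T. (2017). Identity matters in deep learning. In \emph{International Conference on Learning Representations}.

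\bibitem[Hebiri and Lederer(2020)]{hebiri}
Hebiri, M. and Lederer, J. (2020). Layer sparsity in neural networks. arXiv:2006.15604.

\bibitem[Hutzenthaler et al.(2020)]{hutz}
Hutzenthaler, M., Jentzen, A., Kruse, T. and Nguyen, T. A. (2020). A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{SN Partial Differential Equations and Applications}, 1, 10.

\bibitem[Jacot(2023)]{jacot23}
Jacot, A. (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. In \emph{International Conference on Learning Representations}. arXiv:2209.15055.

\bibitem[Jacot(2025)]{jacot25}
Jacot, A. (2025). Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. arXiv preprint.

\bibitem[Lindley(1952)]{lindley}
Lindley, D. V. (1952). The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 48, 277--289.

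\bibitem[Nielsen et al.(2006)]{nielsen}
Nielsen, M. A., Dowling, M. R., Gu, M. and Doherty, A. C. (2006). Quantum computation as geometry. \emph{Science}, 311, 1133--1135.

\bibitem[Ongie and Parhi(2026)]{ongie}
Ongie, G. and Parhi, R. (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

\bibitem[Safran et al.(2024)]{safran}
Safran, I., Reichman, D. and Valiant, P. (2024). How many neurons does it take to approximate the maximum? In \emph{Symposium on Discrete Algorithms}.

\bibitem[Shih et al.(2023)]{shih}
Shih, A., Belkhale, S., Ermon, S., Sadigh, D. and Anari, N. (2023). Parallel sampling of diffusion models. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Tan et al.(2024)]{tan}
Tan, Z., Zhou, L. and Lin, H. (2024). Generative adversarial learning with optimal input dimension and its adaptive generator architecture. arXiv:2405.03723.

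\bibitem[Trivedi and Ercegovac(1977)]{trivedi}
Trivedi, K. S. and Ercegovac, M. D. (1977). On-line algorithms for division and multiplication. \emph{IEEE Transactions on Computers}, 26, 681--687.

\bibitem[Vollmer(1999)]{vollmer}
Vollmer, H. (1999). \emph{Introduction to Circuit Complexity}. Springer.

\bibitem[Wen et al.(2016)]{wen}
Wen, W., Wu, C., Wang, Y., Chen, Y. and Li, H. (2016). Learning structured sparsity in deep neural networks. In \emph{Advances in Neural Information Processing Systems}.

\end{thebibliography}
\end{document}
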